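# Skipping Inertial Steps Can Keep Every Iterate of the Proximal Gradient Algorithm Away from Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The provisionally accelerated proximal gradient algorithm of Bareilles and Iutzeler drops an inertial step when a test signals that structure could be lost. Its $\mathcal O(1/k)$ rate was obtained under a Hölderian error bound. We show that, without this assumption, the algorithm may not minimize at all. For the stepsize $1/L$, the usual inertial sequences, and each of the two proposed tests, we construct an $\ell_1$-regularized convex problem in $\mathbb R^{396}$ that has a minimizer, but on which the suboptimality of *every* iterate exceeds a positive constant. We deduce that the algorithm has no rate in terms of $L\|x_0-x^\star\|^2$ alone, even on strongly convex, non-degenerate problems of that dimension. Such examples exist, in a dimension depending on $r$, whenever the inertial coefficients satisfy $0\le 1-\alpha_k=\mathcal O(k^{-r})$ with $r>1/2$. This exponent is sharp: if $1-\alpha_k\ge c/\sqrt k$, a polynomial rate holds for every test, with no error bound.

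**Keywords:** Proximal Gradient · Accelerated Methods · Identification · Counterexamples

## 1 Introduction

This paper is about composite problems
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1.1}$$
with $f$ convex and smooth, and $g$ a convex regularizer such as the $\ell_1$ norm. As soon as a minimizer $x^\star$ exists, the proximal gradient algorithm has suboptimality $\mathcal O(L\|x_0-x^\star\|^2/k)$. Adding an inertial step at each iteration improves this to $\mathcal O(L\|x_0-x^\star\|^2/k^2)$ [5, 14]. Both methods identify the structure of a non-degenerate solution in finite time [12], but inertia can push the iterates off a manifold that they have just reached.

To counter this effect, Bareilles and Iutzeler [3] introduced *provisional* acceleration, in which a structural test decides at each iteration whether the inertial step is taken. Under a Hölderian error bound, they give for two tests an estimate
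$$F(x_{k+1})-F^\star\le\frac{\|x_0-x^\star\|^2+k\mathsf R}{2\gamma t_k^2}=\mathcal O(1/k),\tag{1.2}$$
where $\gamma$ is the stepsize, $t_k$ grows linearly, and $\mathsf R$ depends on the problem. The rate becomes $\mathcal O(1/k^2)$ when the minimizer is unique and qualified. Each iteration is borrowed from one of two methods that need no error bound. One would therefore expect that the assumption can be removed, and that $\mathsf R$ can be replaced by a multiple of $\|x_0-x^\star\|^2$.

The closest earlier scheme is that of Giselsson and Boyd [8]. Like [3], and unlike the restarts of [15], it cancels the inertial term without resetting the inertial sequence; see [13] for a comparison. Convergence is known for coefficients bounded away from one [1], for coefficients obeying suitable growth conditions [2], and for alternated inertia [9]. In continuous time, it is known for coercive objectives and nonincreasing, non-integrable damping [7]. When no step is skipped, the iterates themselves converge in finite dimension [6, 10]. Known negative results include cycles of the heavy ball method [11] and the failure of norm convergence of FISTA in infinite dimension [16], where the values still converge. We are not aware of an earlier example in which skipping inertial steps prevents minimization.

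We prove that both expectations are false. Take $\gamma=1/L$, $g=\|\cdot\|_1$, either test of [3], and coefficients $\alpha_k\in[0,1]$ with $\alpha_1=0$ and $1-\alpha_k=\mathcal O(k^{-r})$ for some $r>1/2$. (The usual sequences have $r=1$.) We construct a single finite-dimensional problem on which
$$F(x_k)-F^\star\ge cL\|x_0-x^\star\|^2>0\qquad\text{for all }k\ge0$$
(Theorem 4.2). With the same dimension and constant, this inequality can be made to hold for any prescribed number of iterations on a strongly convex, qualified problem (Theorem 4.3). Conversely, if $1-\alpha_k$ is at least of order $k^{-1/2}$, no test can prevent convergence of the values (Theorem 4.5).

Section 2 recalls the algorithm and describes the mechanism of the example. Section 3 constructs a bad trajectory for a prescribed set of skipped steps. Section 4 shows that the tests can be made to select exactly this set, and proves the three theorems.

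## 2 Proximal Gradient, Provisional Acceleration, and Energy

### 2.1 Provisional acceleration

We call a function $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1 (On the problem).** $f$ is convex and $L$-smooth, $g$ is proper, convex and lower semi-continuous, and $F$ attains its minimum $F^\star$.

**Assumption 2 (On the inertial sequence).** $\alpha_1=0$ and $\alpha_k\in[0,1]$ for all $k\ge1$.

The usual choice is $\alpha_{k+1}=(t_k-1)/t_{k+1}$, where $(t_k)$ is nondecreasing, $t_0=1$, $t_{k+1}^2-t_{k+1}\le t_k^2$ and $t_k\ge Ck$. Then $t_{k+1}\le t_k+1$, so Assumption 2 holds and $1-\alpha_k\le2/t_k=\mathcal O(1/k)$.

Let $\mathcal T_\gamma(x)=\mathbf{prox}_{\gamma g}(x-\gamma\nabla f(x))$, $v_0=0$ and $v_k=x_k-x_{k-1}$. The algorithm of [3] is
$$y_k=x_k+\beta_kv_k,\qquad x_{k+1}=\mathcal T_\gamma(y_k),\tag{Prov. Alg.}$$
where $\beta_k=0$ if $k=0$ or step $k$ is *skipped*, and $\beta_k=\alpha_k$ otherwise. Given $\zeta>0$ and a collection $\mathcal C$ of manifolds, step $k\ge 1$ is skipped if and only if
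$$\|x_k-y_{k-1}\|^2\le\zeta,\qquad F(x_k)\le F(x_0),\tag{2.1}$$
and some $\mathsf M\in\mathcal C$ satisfies the *structural condition* of the chosen test:

- Test $\mathsf T^1$: $x_{k-1}\notin\mathsf M$ and $x_k\in\mathsf M$.
- Test $\mathsf T^2$: $\mathcal T_\gamma(x_k)\in\mathsf M$ and $\mathcal T_\gamma(x_k+\alpha_kv_k)\notin\mathsf M$.

For $g=\|\cdot\|_1$, the collection $\mathcal C$ consists of all coordinate hyperplanes.

### 2.2 Energy

For $\gamma\le1/L$, the descent lemma [4, Th. 10.16] states that for all $x,y$,
$$\gamma F(\mathcal T_\gamma(y))+\tfrac12\|\mathcal T_\gamma(y)-x\|^2\le\gamma F(x)+\tfrac12\|y-x\|^2.\tag{2.2}$$
Set $E_k=\gamma(F(x_k)-F^\star)+\frac12\|v_k\|^2$. Taking $(x,y)=(x_k,y_k)$ gives, for any test,
$$E_{k+1}\le E_k-\tfrac12(1-\beta_k^2)\|v_k\|^2.\tag{2.3}$$

### 2.3 How skipping can preserve energy

This subsection is informal. The example rests on three observations.

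1. On a quadratic of curvature $W^{-2}$, a run of $D\ll W^2$ skipped steps costs little energy. Meanwhile the friction $1-\alpha_k$ drops to $D^{-r}$. If $r>1/2$, we can have $D^r\gg W$. The iterates can then fall, rebound, and climb a softer quadratic almost without loss, and pause again at the top.
2. The softer quadratic needs a new direction. In finite dimension, directions must be reused, so old quadratics must be moved out of the way. We make them recede as an extra coordinate $z$ increases. Many small impulses, collected during a long oscillation, move $z$ far at little cost.
3. An oscillator regularly passes through low function values. We run three of them, timed so that they are never all low together.

## 3 A Trajectory that Never Approaches the Minimum

In this section $g=0$, $\gamma=1$, and the skipped steps are prescribed. For a smooth function $\varphi$, the iteration is
$$y_k=x_k+\beta_kv_k,\qquad x_{k+1}=y_k-\nabla\varphi(y_k).\tag{3.1}$$

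### 3.1 Springs

The *spring* with nonconstant affine form $\ell$ and time scale $P$ is the function $q_+^2/(2P^2)$, where $q=\ell/\|\nabla\ell\|$ is called the *depth*. It is convex and $P^{-2}$-smooth. We write $\mathbf n=\nabla q$, and say that the spring is *inactive* where $\ell\le0$. The following lemma is proved in Appendix A.

**Lemma 3.1 (Fall and bounce).** Let $\varepsilon>0$ be small enough, $P\ge1/\varepsilon$ and $u\in[1/4,4]$. Run (3.1) on one spring, from a position $x_0$ and a velocity $v_0$, with $1-\varepsilon/P\le\beta_k\le1$. Define the *exit time* $l$ as the first $k$ such that $q(x_k)\le0$ and $\langle\mathbf n,v_k\rangle<0$.

(i) If $v_0=0$ and $q(x_0)=uP$, then
$$l=\tfrac\pi2P+\mathcal O(\varepsilon P),\qquad v_l=-u\mathbf n+\mathcal O(\varepsilon),\qquad q(x_k)=uP\cos(k/P)+\mathcal O(\varepsilon P)\quad(k\le l).$$

(ii) If $\|v_0\|\le4$, $|q(x_0)|\le4$ and $\langle\mathbf n,v_0\rangle=u$, then
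$$l=\pi P+\mathcal O(\varepsilon P),\qquad v_l=v_0-2u\mathbf n+\mathcal O(\varepsilon),\qquad q(x_k)=uP\sin(k/P)+\mathcal O(\varepsilon P)\quad(k\le l).$$

In both cases $\|v_k\|=\mathcal O(1)$ for $k\le l$. All constants are absolute.

### 3.2 The construction

For $r\in(1/2,1]$, put
$$\sigma=\frac{2r-1}{40},\qquad d=1+\left\lceil\frac{\log24}{\log(1+\sigma)}\right\rceil.\tag{3.2}$$

**Proposition 3.2.** Let Assumption 2 hold, with $1-\alpha_k\le Kk^{-r}$ for some $r\in(1/2,1]$. There exist a convex $1$-smooth function $\Phi$ on $\mathbb R^{3(d+1)}$ with $\min\Phi=\Phi(0)=0$, a starting point, and an infinite set of skipped steps, such that the iterates of (3.1) satisfy $\Phi(x_k)\ge1/15$ for all $k\ge0$. Moreover, every coordinate of $x_k$ tends to $+\infty$.

*Proof.* Let $W_0$ be large. For $j\ge0$, define
$$Q_j=W_j^\sigma,\qquad W_{j+1}=Q_jW_j,\qquad s_j=Q_j^{-12},\qquad\theta_j=Q_j^{-20}W_j,\qquad\kappa_j=1-Q_j^{-10}.$$
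The positive constants $c,C$, and those implicit in $\mathcal O$ and $\asymp$, do not depend on $j$ or $W_0$. The symbol $o(1)$ refers to $W_0\to\infty$, uniformly in $j$. We have $\sum_j1/Q_j=o(1)$ and $\theta_j\ge W_j^{1/2}\ge Q_j^{20}$. By the choice of $d$,
$$W_i\le W_l^{1/24}\quad\text{and}\quad s_i\ge Q_l^{-1/2}\qquad\text{whenever }l\ge i+d-1.\tag{3.3}$$

**Step 1: the skipped steps.** Let $D_j=\lceil W_j^2/Q_j\rceil$, $T_j=\lceil Q_j^7W_j\rceil$, $k_0=0$ and $k_{j+1}=k_j+D_j+T_j$. *Stage* $j$ runs from $k_j$ to $k_{j+1}$. We skip exactly the steps $k\in[k_j,k_j+D_j]$, $j\ge0$.

Each stage thus consists of a *pause* followed by a *flight*. In the flight we use the local time $t=k-k_j-D_j\in[0,T_j]$. It starts from rest, since $\beta_k=0$ at $t=0$. For $0<t<T_j$,
$$1-\beta_k\le KD_j^{-r}\le KQ_j^{-39}/W_j\le Q_j^{-20}/(4W_{j+1}).$$
Hence Lemma 3.1 applies during this flight, with $\varepsilon=Q_j^{-20}$, to every time scale in $[\theta_j,4W_{j+1}]$. Also, $\mathcal O(W_{j+1})$ steps of friction multiply a velocity by $1-\mathcal O(\varepsilon)$.

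**Step 2: one oscillator.** Fix $\nu\in\{1,2,4\}$ and let $P_j=\nu W_j$. We work in $\mathbb R^{d+1}$, with coordinates $z$ and $\xi_j$, where the index of $\xi_j$ is read modulo $d$. Each $j\ge0$ contributes three springs:

| Spring | Affine form | Time scale |
|---|---|---|
| ramp $j$ | $R_j=\xi_j-s_jz-Q_j^{-8}W_j$ | $P_j$ |
| wall $j$ | $B_j=-\xi_j-s_jz-Q_j^{-11}W_j$ | $\theta_j$ |
| mirror $j$ | $M_j=-\xi_j-\kappa_j\xi_{j+1}-\frac12s_jz-m_j$ | $\theta_j$ |

The offsets $m_j>0$ will be chosen in Step 4. Let $\varphi_\nu$ be the sum of all these springs. They are all inactive at the origin, and $\sum_j(P_j^{-2}+2\theta_j^{-2})\le1$. So $\varphi_\nu$ is finite, convex and $1$-smooth, with minimum $\varphi_\nu(0)=0$.

Let $q_j$ be the depth of ramp $j$. We start at the point of the $\xi_0$-axis where $q_0=P_0$.

In Steps 3–5 we define a trajectory by applying (3.1) to *one designated spring at a time*. After the exit from a spring, the next one is designated, and the motion is rectilinear until it is met. We also check, there and in Step 6, that all the other springs are inactive at the points $y_k$. The trajectory is therefore that of $\varphi_\nu$.

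Every spring pushes $z$ upwards. Hence $z$ is nonnegative and nondecreasing, and $z(x_k)\le z(y_k)\le z(x_{k+1})$. We assume inductively that, at the start of stage $j$,
$$q_j=A_jP_j\ \text{ with }A_j\in[3/4,2],\qquad z\le Q_j^2W_j,\qquad0\le\xi_{j+1}\le W_j^{1/24}.\tag{3.4}$$
In Steps 3–5 we drop the index $j$ from the parameters and the affine forms.

**Step 3: pause and oscillation.** During the pause, the designated spring is ramp $j$. Its depth is multiplied by $(1-P^{-2})^D$, and becomes $AP$ with $A=A_j+\mathcal O(1/Q)$. The coordinate $z$ increases by $\mathcal O(sW)$.

The flight begins with a fall from the ramp, followed by alternating bounces on the wall and on the ramp. The motion takes place in the $(\xi_j,z)$-plane, where the two normals are proportional to $(\pm1,-s)$. Write $(\pm u_i,w_i)$, with $u_i>0$, for the velocity after $i$ bounces. Lemma 3.1 gives $u_0=A+\mathcal O(\varepsilon)$, $w_0=sA+\mathcal O(\varepsilon)$ and, since $s^2\le\varepsilon$,
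$$u_{i+1}=u_i+\mathcal O(sw_i+\varepsilon),\qquad w_{i+1}=w_i+2su_i+\mathcal O(\varepsilon).\tag{3.5}$$
These relations include the friction between bounces. Indeed,
$$R+B=-(Q^{-8}+Q^{-11})W-2sz.\tag{3.6}$$
So, while $z=\mathcal O(Q^2W)$ and $u_i\asymp1$, crossing from one spring to the other takes $\mathcal O(Q^{-8}W)$ steps. Identity (3.6) also shows that each of the two springs is inactive during a bounce on the other.

During a bounce, the $z$-velocity lies between its entry and exit values, up to factors $1+\mathcal O(\varepsilon)$, because the force on $z$ is nonnegative. Induction on $i\le Q^7$ now yields
$$u_i=A+\mathcal O((i+1)Q^{-17}),\qquad w_i=(2i+1)sA(1+o(1)),$$
and shows that $z$ has increased by an amount $\asymp(i+1)^2sW=\mathcal O(Q^2W)$ since the start of the flight.

Each round trip lasts $\pi P+\mathcal O(Q^{-8}W)$ steps. Thus fewer than $Q^7$ bounces occur before time $T$, and the accumulated timing error is $\mathcal O(W/Q)$. Throughout the oscillation,
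$$q_j/P_j=A\,|\cos(t/P_j)|+\mathcal O(1/Q).\tag{3.7}$$

**Step 4: placing the mirror.** Consider the last exit from the ramp before time $T-\frac\pi2P_{j+1}$. On the straight segment that follows, let $\bar x$ be the last iterate with $B\le-Q^{-18}W$. We call this moment *launch $j$*, and end the oscillation there. Its local time is
$$\bar t=T-\tfrac\pi2P_{j+1}+\mathcal O(W).$$
The number of bounces so far is $\asymp Q^7$. Hence the velocity $(-u,w)$ and the position at launch satisfy
$$u=A+\mathcal O(Q^{-10}),\qquad w\asymp Q^{-5},\qquad z(\bar x)\asymp Q^2W,\qquad B(\bar x)=-Q^{-18}W+\mathcal O(1).\tag{3.8}$$
Choose $m_j$ so that $M(\bar x)=0$. By (3.4) and (3.8),
$$m_j=B(\bar x)+Q^{-11}W+\tfrac12sz(\bar x)-\kappa\,\xi_{j+1}(\bar x)\ge\tfrac12Q^{-11}W.\tag{3.9}$$

We check that the mirror was inactive at the earlier points $y_k$ of this stage. Since $\xi_{j+1}$ has not moved,
$$M(y_k)=B(y_k)-B(\bar x)-\tfrac12s\,\big(z(\bar x)-z(y_k)\big).$$
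During the last bounce on the ramp and the segment after it, $B(y_k)\le B(\bar x)$, so $M(y_k)\le0$. Before that bounce, $B(y_k)\le C\theta$ by Lemma 3.1. Moreover $z(\bar x)-z(y_k)\ge cQ^{-5}W$, because that bounce lasts more than $W$ steps. Therefore
$$M(y_k)\le CQ^{-18}W-cQ^{-17}W<0.$$

**Step 5: transfer to the next coordinate.** From the launch on, the designated spring is the mirror. The bounce moves the iterates by $\mathcal O(\theta)=o(Q^{-18}W)$, so wall $j$ and ramp $j$ stay inactive. So does ramp $j+1$, since $\xi_{j+1}=\mathcal O(\theta)$.

In the coordinates $(\xi_j,\xi_{j+1},z)$, the velocity $(-u,0,w)$ is reflected along $(1,\kappa,s/2)$. Since $sw=\mathcal O(Q^{-17})$, the first two components of the exit velocity are
$$\frac{1-\kappa^2}{1+\kappa^2}\,u+\mathcal O(Q^{-17})=Q^{-10}u\,(1+o(1)),\qquad\frac{2\kappa}{1+\kappa^2}\,u+\mathcal O(Q^{-17})=A+\mathcal O(Q^{-10}).$$
The third is $\mathcal O(Q^{-5})$.

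The last designated spring of the stage is ramp $j+1$. It is met within $\mathcal O(W)$ steps, with normal speed $A+\mathcal O(Q^{-10})$. Lemma 3.1(ii) and the value of $\bar t$ give
$$q_{j+1}/P_{j+1}=A\cos\big((T-t)/P_{j+1}\big)+\mathcal O(1/Q)\qquad(\bar t\le t\le T).\tag{3.10}$$
Meanwhile, $\xi_j$ starts from a value $\mathcal O(Q^{-10}W)$ and increases at speed $\asymp Q^{-10}$ for $\asymp QW$ steps. The next pause stops it at a value
$$cQ_j^{-9}W_j\le\xi_j\le CQ_j^{-9}W_j,\tag{3.11}$$
which it keeps until launch $j+d-1$. In particular, ramp $j$ stays inactive until the end of the stage. So do wall $j$ and mirror $j$, because $\xi_j$, $\xi_{j+1}$ and $z$ remain at least as large as at the exit from the mirror.

By (3.10), $A_{j+1}=A_j+\mathcal O(1/Q_j)$. As $A_0=1$, all amplitudes are $1+o(1)$. At the end of the stage, $z\le CQ_j^2W_j\le Q_{j+1}^2W_{j+1}$. Finally, $\xi_{j+2}$ is either zero or given by (3.11) for the index $j+2-d$, so it lies in $[0,W_{j+1}^{1/24}]$ by (3.3). This proves (3.4) for $j+1$.

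**Step 6: the springs of other stages.** Between launch $i-1$ and the end of stage $i$ (throughout stage $0$ if $i=0$), we have $|\xi_i|\le CW_i$. Outside such periods, a $\xi$-coordinate is at rest and nonnegative. Consider a point $y_k$ of stage $j$ and the three springs of index $i\ne j$. There are four cases.

*(a) $i>j$, before launch $i-1$.* The coordinates $\xi_i$ and $\xi_{i+1}$ have only moved under indices at most $i+1-d$. By (3.3), they are $\mathcal O(W_i^{1/24})$. By (3.9), the three offsets are at least $\frac12Q_i^{-11}W_i\ge\frac12W_i^{1/2}$. Since $z\ge0$, the three springs are inactive.

*(b) $i=j+1$, from launch $j$ on.* The ramp was treated in Step 5. The wall and the mirror are inactive because $\xi_{j+1},\xi_{j+2},z\ge0$.

*(c) $i<j$, before launch $i+d-1$.* By (3.11), ramp $i$ and wall $i$ are inactive. In this period $B_{i+1}\le C\theta_{i+1}$, so
$$\xi_{i+1}\ge-s_{i+1}z-2Q_{i+1}^{-11}W_{i+1}\ge-\tfrac12s_iz-2Q_i^{-10}W_i.$$
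With (3.11), this gives $M_i\le-cQ_i^{-9}W_i+2Q_i^{-10}W_i<0$.

*(d) $i<j$, between launches $l$ and $l+1$, where $l\ge i+d-1$.* All $\xi$-coordinates are $\mathcal O(Q_lW_l)$, whereas $s_iz\ge cQ_l^{3/2}W_l$ by (3.3) and (3.8). The three springs are inactive.

The trajectory is thus the one generated by $\varphi_\nu$. Between launches $l$ and $l+1$ we have $z\ge cQ_l^2W_l$ and $\|\xi\|=\mathcal O(Q_lW_l)$. Hence $z\to\infty$ and $\|\xi\|/z\to0$.

**Step 7: three oscillators.** Let $\Phi$ be the sum of $\varphi_1,\varphi_2,\varphi_4$, acting on three separate blocks of variables. It is convex and $1$-smooth. The skipped steps do not depend on $\nu$, so each block follows the trajectory described above.

During a pause, $\Phi\ge3/2-o(1)$. Now consider the flight of stage $j$.

- If $t\le T_j-\frac{3\pi}2W_{j+1}$, blocks $1$ and $2$ have not been launched. Put $a=\cos^2(t/(2W_j))$. By (3.7),
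$$2\Phi\ge(2a-1)^2+a-o(1)\ge7/16-o(1).$$
- Otherwise, block $4$ has been launched. By (3.10),
$$2\Phi\ge\cos^2(3\pi/8)-o(1).$$

Since $\cos^2(3\pi/8)>0.14$, we obtain $\Phi(x_k)\ge1/15$ for all $k$ when $W_0$ is large.

Finally, rotate each block so that its $z$-axis points along $(1,\dots,1)$. Iteration (3.1) commutes with rotations, and every coordinate now tends to $+\infty$. ∎

## 4 Consequences for the Identification Promoting Tests

### 4.1 Making the tests skip prescribed steps

Three additional variables $(\rho,\omega)\in\mathbb R\times\mathbb R^2$ suffice to control the tests. For a smooth function $h(\rho,\omega)$, let $\mathcal U$ denote a unit gradient step on $h$, followed by taking the positive part of the two coordinates of $\omega$.

**Lemma 4.1.** Let Assumption 2 hold and let $S\subset\{k\ge2:\alpha_k>0\}$ be infinite. Set $\beta_k=0$ on $S\cup\{0\}$ and $\beta_k=\alpha_k$ elsewhere. For each of the two tests and each $\rho_0>0$, there is a convex $1$-smooth $h$ with $\min h=h(0)=0$ and the following property.

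Run (Prov. Alg.) from $(\rho_0,0)$ with these coefficients and with $\mathcal U$ in place of $\mathcal T_\gamma$. Then the iterates are bounded, and the structural condition holds for one of the two coordinate hyperplanes of $\omega$ if and only if $k\in S$. All numbers whose positive part is taken, by the iteration or by the test, are at least $-1$.

*Proof.* We first construct the motion of $\rho$. Let
$$N_l=\min\{k\in S:k>l\}-l,\qquad a_l=\min\big(\{1\}\cup\{\alpha_k:k\in S,\ k\le l\}\big).$$
Choose a strictly decreasing positive sequence $(\lambda_l)_{l\ge0}$ with $N_l\lambda_l\le2^{-l}a_l\lambda_{l-1}$ for $l\ge1$. Define
$$u_0=0,\qquad u_{k+1}=\beta_ku_k+\lambda_k,\qquad\rho_k=\sum_{l>k}u_l.$$
The term $\lambda_l$ contributes only to $u_{l+1},\dots,u_{l+N_l}$, and at most $\lambda_l$ to each. So the series converges, and rescaling $(\lambda_l)$ gives the required value of $\rho_0$. For $k\in S$,
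$$0<\rho_k\le\sum_{l\ge k}N_l\lambda_l\le\tfrac12\alpha_k\lambda_{k-1}<\alpha_ku_k.\tag{4.1}$$

The points $\bar\rho_k=\rho_k-\beta_ku_k=\rho_{k+1}+\lambda_k$ are positive and tend to $0$. They satisfy
$$\bar\rho_k-\bar\rho_{k+1}\ge\lambda_k>\lambda_k-\lambda_{k+1}>0.$$
Let $H'$ interpolate the pairs $(\bar\rho_k,\lambda_k)$ linearly, vanish on $(-\infty,0]$, and have slope $1/2$ beyond $\bar\rho_0$. All its slopes on $(0,\infty)$ lie in $(0,1)$. Its primitive $H$ with $H(0)=0$ is convex and $1$-smooth, and iteration (3.1) on $H$ generates $(\rho_k)$.

*Test $\mathsf T^2$.* Let $\Gamma=\{(a,b):b\ge0,\ a+b\ge0\}$ and
$$h(\rho,\omega)=H(\rho)+\tfrac12\operatorname{dist}^2\big((\rho,\omega_{[1]}),\Gamma\big).$$
For $\rho\ge0$ the second term depends only on $\omega_{[1]}$, and for $\rho\le0$ the first term vanishes. Hence $h$ is convex and $1$-smooth.

A gradient step from $(\rho,0)$ leaves $\omega=0$ if $\rho>0$, and gives $\omega_{[1]}=-\rho/2>0$ if $\rho<0$. So $\omega_k=0$ for all $k$. The structural condition then holds exactly when $\rho_k-\alpha_ku_k<0$. This number is negative for $k\in S$ by (4.1), and equals $\bar\rho_k>0$ otherwise.

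*Test $\mathsf T^1$.* Let $e_k$ alternate between the two basis vectors of $\mathbb R^2$. Take $\delta_k\in(0,1)$ for $k\in S$ and $\delta_k=0$ otherwise. Let $\chi_k$ be smooth functions with pairwise disjoint compact supports in $\{\rho>0\}$, such that $\chi_k=1$ on an open neighborhood $V_k$ of $(\bar\rho_k,0)$. Set
$$h(\rho,\omega)=H(\rho)+\tfrac14\|\omega\|^2-\sum_{k\ge0}\chi_k(\rho,\omega)\,\langle\delta_{k+2}e_k-\delta_{k+1}e_{k+1},\omega\rangle.$$
On the support of each $\chi_k$, the Hessian of the first two terms has its eigenvalues in a compact subset of $(0,1)$, almost everywhere. We can therefore choose the $\delta_k$ so small that every partial sum is convex and $1$-smooth, and that $V_k$ contains $(\bar\rho_k,\omega)$ whenever $\|\omega\|\le2\delta_{k+1}$. Each $\delta_k$ is subject to finitely many conditions. Each partial sum has minimum $0$ at the origin. This property, convexity and $1$-smoothness all pass to the pointwise limit $h$.

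We claim that the iterates are $(\rho_k,\omega_k)$ with $\omega_k=\delta_{k+1}e_{k+1}$. This holds for $k=0$, since $1\notin S$. Suppose it holds up to $k$. As $\beta_k\delta_k=0$, the extrapolated point is $(\bar\rho_k,(1+\beta_k)\delta_{k+1}e_{k+1})\in V_k$. The gradient step maps it to
$$\big(\rho_{k+1},\ \delta_{k+2}e_k-\tfrac12(1-\beta_k)\delta_{k+1}e_{k+1}\big).$$
Taking positive parts proves the claim, because $e_k=e_{k+2}$. Consequently, some coordinate of $\omega$ is nonzero at time $k-1$ and zero at time $k$ exactly when $\delta_k>0$. ∎

### 4.2 Failure without an error bound

**Theorem 4.2.** Let Assumption 2 hold, with $1-\alpha_k\le Kk^{-r}$ for some $r\in(1/2,1]$. Let $n=3d+6$ with $d$ as in (3.2), so that $n=396$ for $r=1$. There is $c>0$ with the following property.

For each test $\mathsf T^1$, $\mathsf T^2$ and each $\zeta>0$, there exist a convex $1$-smooth $f$ on $\mathbb R^n$, a minimizer $x^\star$ of $F=f+\|\cdot\|_1$, and a point $x_0\neq x^\star$, such that the iterates of (Prov. Alg.) with $\gamma=1$ satisfy $\|x_k\|\to\infty$ and
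$$F(x_k)-F^\star\ge c\,\|x_0-x^\star\|^2\qquad\text{for all }k\ge0.$$

*Proof.* Take $\Phi$ from Proposition 3.2 and call its trajectory $(X_k)$. Put $c=1/(60\|X_0\|^2)$, so that
$$\Phi(X_k)\ge4c\|X_0\|^2\qquad\text{for all }k.$$
This inequality, with $c$ fixed, is invariant under the rescaling $\Phi\mapsto a^2\Phi(\cdot/a)$, $X_k\mapsto aX_k$. So we may assume that $\|X_0\|^2\le\zeta/8$.

Let $S$ be the set of skipped steps $k\ge2$ with $\alpha_k>0$. It is infinite and defines the same coefficients $\beta_k$. Take $h$ from Lemma 4.1, with $\rho_0=\|X_0\|$, and set $\Psi(X,\rho,\omega)=\Phi(X)+h(\rho,\omega)$. Let $x^\star$ have its two $\omega$-coordinates equal to $0$, and all its other coordinates equal to a large number $\Lambda$. Define
$$f(x)=\Psi(x-x^\star)-\sum_ix_{[i]},\qquad x_0=x^\star+(X_0,\rho_0,0).$$
Then
$$F(x)=\Psi(x-x^\star)+2\sum_i(-x_{[i]})_+,$$
so $x^\star$ is a minimizer and $F^\star=0$.

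Let $G(x)=x-\nabla\Psi(x-x^\star)$. The soft-thresholding formula gives
$$\mathcal T_1(x)_{[i]}=(G(x)_{[i]})_+\qquad\text{whenever }G(x)_{[i]}\ge-2.\tag{4.2}$$
Consider the sequence $x^\star+(X_k,\rho_k,\omega_k)$. The coordinates of $(X_k,\rho_k)$ are bounded below, the increments are bounded by (2.3) and Lemma 4.1, and $G$ is nonexpansive. Hence, for $\Lambda$ large, all coordinates other than $\omega$ are strictly positive along this sequence, at its extrapolated points, and at the images of all these points under $G$. These coordinates never trigger a test. By (4.2), wherever the algorithm evaluates it, $\mathcal T_1$ acts as a gradient step on $X$ and as $\mathcal U$ on $(\rho,\omega)$.

It remains to check (2.1). By (2.3) and the smoothness of $\Psi$,
$$F(x_k)+\tfrac12\|v_k\|^2\le F(x_0)\le\tfrac12\|x_0-x^\star\|^2\le\zeta/8.$$
Thus $F(x_k)\le F(x_0)$ and $\|x_k-y_{k-1}\|\le\|v_k\|+\|v_{k-1}\|\le\sqrt\zeta$ at every step.

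By induction, the algorithm skips exactly the steps in $S$, and $x_k=x^\star+(X_k,\rho_k,\omega_k)$. Therefore $\|x_k\|\to\infty$ and
$$F(x_k)\ge\Phi(X_k)\ge2c\,\|x_0-x^\star\|^2.\tag{4.3}$$
∎

This problem satisfies no error bound $F-F^\star\ge b\operatorname{dist}^p(\cdot,\operatorname{argmin}F)$ with $b>0$ and $p\ge1$. Indeed, along the pauses, the depth of the current ramp tends to infinity while $F$ stays bounded. On the same problem, the proximal gradient algorithm and FISTA have their usual rates.

### 4.3 No uniform rate on qualified problems

**Theorem 4.3.** Keep the assumptions, the dimension $n$ and the constant $c$ of Theorem 4.2. For each of the two tests, each $\zeta>0$ and each $N$, there exist a strongly convex $1$-smooth $f$ on $\mathbb R^n$ and a point $x_0$ such that:

(i) the unique minimizer $x^\star\ne x_0$ of $F=f+\|\cdot\|_1$ satisfies $-\nabla f(x^\star)\in\operatorname{ri}\partial\|\cdot\|_1(x^\star)$;

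(ii) the iterates of (Prov. Alg.) with $\gamma=1$ satisfy $F(x_k)-F^\star\ge c\|x_0-x^\star\|^2$ for all $k\le N$.

*Proof.* In the previous proof, replace $\Psi$ by
$$\Psi_\mu=(1-\mu)\Psi+\tfrac\mu2\|\cdot\|^2+\mu(\omega_{[1]}+\omega_{[2]}),\qquad0<\mu<1.$$
The new $f$ is $\mu$-strongly convex and $1$-smooth. The entries of $-\nabla f(x^\star)$ equal $1$ on the support of $x^\star$ and $1-\mu$ off it. This proves (i), and $F^\star=0$. We still have $F(x_0)\le\frac12\|x_0-x^\star\|^2$, so (2.1) always holds.

In coordinates centered at $x^\star$, the new gradient step is $1-\mu$ times the old one, with $\mu$ subtracted from each $\omega$-coordinate. Formula (4.2) still applies. We check by induction on $k\le N$ that, as $\mu\to0$, the iterates converge to the old ones and the decisions of the test are eventually unchanged. Strictly positive coordinates remain positive by continuity. It therefore suffices to show that the zero coordinates remain exactly zero.

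For $\mathsf T^2$, the points with $\rho>0$ keep this property. At such a point with $\omega=0$, both $\omega$-coordinates equal $-\mu$ before thresholding. The coordinate $\omega_{[2]}$ is mapped to zero for either sign of $\rho$.

For $\mathsf T^1$, the extrapolated points remain in the sets $V_k$. The computation of Lemma 4.1 then gives $\omega_k=\delta'_{k+1}e_{k+1}$, where $\delta_k'=((1-\mu)\delta_k-\mu)_+\le\delta_k$. Indeed, before thresholding, the coordinate that has to vanish equals
$$(1-\mu)\big(\tfrac12(1+\beta_k)\delta'_{k+1}-\delta_{k+1}\big)-\mu<0.$$

Statement (ii) now follows from (4.3) for $\mu$ small enough. ∎

**Remark 4.4.** These problems satisfy the error bound of [3] with exponent $2$, and (i) implies its qualifying condition. For the usual inertial sequences, (1.2) and (ii) force $\mathsf R\ge c'N\|x_0-x^\star\|^2$ for large $N$, with $c'>0$ independent of $N$. So the constants in the $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$ rates of [3] cannot be bounded in terms of $L$, $\|x_0-x^\star\|$ and $n$. The same is true for any other rate tending to zero, even for the best iterate.

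### 4.4 Sharpness of the exponent 1/2

The next result holds for every test. Its proof unrolls the classical second-order inequality for $\|x_k-x^\star\|^2$, as in [1, 2].

**Theorem 4.5.** Let Assumptions 1 and 2 hold and take $\gamma\in(0,1/L]$. Suppose that $1-\alpha_k\ge k^{-r}/K$ for all $k\ge1$, with $r\in[0,1/2]$. Then, for any coefficients $\beta_k\in[0,\alpha_k]$ and any minimizer $x^\star$,
$$F(x_N)-F^\star\le\frac{C\,\|x_0-x^\star\|^2}{\gamma N^{\vartheta}}\qquad\text{for all }N\ge1,$$
where $C$ and $\vartheta>0$ depend only on $K$ and $r$. If $r<1/2$, one can take $\vartheta=1$.

*Proof.* Put $\Delta_k=\gamma(F(x_k)-F^\star)$ and $h_k=\frac12\|x_k-x^\star\|^2$, with $h_{-1}=h_0$. Apply (2.2) to $(x^\star,y_k)$ and use $\langle x_k-x^\star,v_k\rangle=h_k-h_{k-1}+\frac12\|v_k\|^2$. This gives
$$h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})+\|v_k\|^2-\Delta_{k+1}.$$
In particular $\Delta_1+h_1\le h_0$, whence $E_1\le4h_0$. Unrolling and summing, we get
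$$h_N\le h_0+\sum_{k=0}^{N-1}w_k\big(\|v_k\|^2-\Delta_{k+1}\big),\qquad w_k=\sum_{l=k}^{N-1}\ \prod_{i=k+1}^l\beta_i\ \ge1.$$
For $k\ge1$, splitting the following sum at $l=k$ shows that
$$w_k\le\sum_{l\ge0}\exp\Big(-\frac{l}{K(k+l)^r}\Big)\le Ck^r.$$
Moreover, $\|v_k\|^2\le2Kk^r(E_k-E_{k+1})$ by (2.3). Hence, for some $b\ge2$ depending only on $K$ and $r$,
$$U_N:=\sum_{k=1}^NE_k\le h_0+b\sum_{k=1}^Nk^{2r}(E_k-E_{k+1}).\tag{4.4}$$
We will also use $\sum_{k=1}^Nk(E_k-E_{k+1})=U_N-NE_{N+1}$ and $\Delta_N\le E_N\le U_N/N$.

If $r<1/2$, then $bk^{2r}\le k/2+C$. So (4.4) gives $U_N\le h_0+U_N/2+CE_1$, and $U_N=\mathcal O(h_0)$. This proves the claim with $\vartheta=1$.

If $r=1/2$, then (4.4) gives
$$bNE_{N+1}\le h_0+(b-1)U_N\le(b-1)(h_0+U_N).$$
Therefore $h_0+U_{N+1}\le\big(1+\frac{1-1/b}N\big)(h_0+U_N)$, and $U_N=\mathcal O(h_0N^{1-1/b})$. This proves the claim with $\vartheta=1/b$. ∎

## 5 Conclusion

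Switching between the proximal gradient algorithm and its accelerated version can be far worse than running either of them. With the stepsize $1/L$ and the usual inertial sequences, both identification promoting tests can keep every iterate away from optimality on a fixed $\ell_1$-regularized problem. The error bound of [3] therefore cannot simply be dropped. Among inertial sequences with $1-\alpha_k\asymp k^{-r}$, the values converge on all problems and for all tests exactly when $r\le1/2$.

Our examples use infinitely many quadratic pieces, so they say nothing about least-squares losses. Nor do they apply to restart schemes that reset the inertial sequence. We have not tried to minimize the dimension, and we do not know the smallest one in which the failure occurs.

## References

1. F. Alvarez, H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9 (2001).
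2. H. Attouch, A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* 28 (2018).
3. G. Bareilles, F. Iutzeler. On the interplay between acceleration and identification for the proximal gradient algorithm. arXiv:1909.08944.
4. A. Beck. *First-Order Methods in Optimization*. SIAM (2017).
5. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
6. R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint (2025).
7. A. Cabot, H. Engler, S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361 (2009).
8. P. Giselsson, S. Boyd. Monotonicity and restart in fast gradient methods. *53rd IEEE Conference on Decision and Control* (2014).
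9. F. Iutzeler, J. Malick. On the proximal gradient algorithm with alternated inertia. *J. Optim. Theory Appl.* 176 (2018).
10. U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.
11. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
12. J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27 (2017).
13. W. M. Moursi, V. Pavlovic, S. A. Vavasis. Accelerated gradient descent: a guaranteed bound for a heuristic restart strategy. arXiv:2310.07674.
14. Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* 269 (1983).
15. B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15 (2015).
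16. *FISTA converges only weakly*. arXiv:2612.10287.

## Appendix A. Proof of Lemma 3.1

The component of the velocity orthogonal to $\mathbf n$ is multiplied by $\beta_k$ at each step. It therefore changes by $\mathcal O(\varepsilon)$ within $4P$ steps.

For the normal component, put $a_k=q(x_k)/P$ and $p_k=\langle\mathbf n,v_k\rangle$. Iteration (3.1) reads
$$p_{k+1}=\beta_kp_k-\frac1P\Big(a_k+\frac{\beta_kp_k}P\Big)_+,\qquad a_{k+1}=a_k+\frac{p_{k+1}}P.$$
Let $Y_k=(a_k,p_k)$ and $V(a,p)=(p,-a_+)$. Since $1/P\le\varepsilon$ and $1-\beta_k\le\varepsilon/P$,
$$Y_{k+1}=Y_k+\frac1PV(Y_k)+\mathcal O\Big(\frac\varepsilon P\|Y_k\|\Big).$$
The field $V$ is $1$-Lipschitz and vanishes at the origin, so $Y_k=\mathcal O(1)$ for $k\le4P$.

Let $Y(\cdot)$ solve $Y'=V(Y)$, with $Y(0)=(u,0)$ in case (i) and $Y(0)=(0,u)$ in case (ii). The errors $\eta_k=\|Y_k-Y(k/P)\|$ satisfy $\eta_0\le4\varepsilon$ and
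$$\eta_{k+1}\le(1+1/P)\,\eta_k+\mathcal O(\varepsilon/P).$$
Hence $\eta_k=\mathcal O(\varepsilon)$ for $k\le4P$.

In case (i), $Y(\tau)=u(\cos\tau,-\sin\tau)$ up to $\tau^*=\pi/2$. In case (ii), $Y(\tau)=u(\sin\tau,\cos\tau)$ up to $\tau^*=\pi$. Afterwards, $Y(\tau)=-u(\tau-\tau^*,1)$ in both cases.

Recall that $u\ge1/4$. For a large absolute constant $C$ and small $\varepsilon$, at least one of $a_k,p_k$ is thus positive when $k/P\le\tau^*-C\varepsilon$, and both are negative when $\tau^*+C\varepsilon\le k/P\le4$. So $l=\tau^*P+\mathcal O(\varepsilon P)$ and $p_l=-u+\mathcal O(\varepsilon)$. Together with $\eta_k=\mathcal O(\varepsilon)$, this gives all the stated estimates. ∎
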